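# The Statistical Cost of Voronoi Weights in Shape Constrained Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** To compute Rényi divergence density estimates in dimension $d\ge2$, Koenker and Mizera (2018) replace the integral in their criterion by a sum over the observations, weighted by the volumes of the Voronoi cells. We determine what this costs when the true density is log-concave, for every Rényi exponent $\alpha\le1$ and up to logarithmic factors. The worst squared Hellinger risk over isotropic log-concave densities becomes $n^{-1/d}$, whereas the minimax rate is $n^{-2/(d+1)}$. Fisher information governs the transition: if it is bounded by $I$, where $I$ exceeds a dimensional constant, the worst risk is $n^{-2/(d+1)}\min\{I,n^{1/d}\}^{(d-1)/(d+1)}$.

The loss can be repaired by changing the weights alone. When nearness is measured in a local norm derived from the convex hull of the data, the same finite convex program is affine equivariant and attains the minimax rate, up to logarithmic factors, over all log-concave densities.

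## 1. Introduction

The proposal of Ord (1978) to estimate an intensity by the reciprocal area of a Voronoi cell has the attraction that nothing needs to be tuned. Its drawback is that a cell holds one observation however large the sample, so some regularization is necessary. A shape constraint supplies it without introducing a bandwidth.

Koenker and Mizera (2018) arrive at this combination from the computational side. Given observations $X_1,\dots,X_n\in\mathbb R^d$ with convex hull $H$, their Rényi estimator solves

$$(P)\qquad \min\Big\{\frac1n\sum_{i=1}^n g(X_i)+\int_H\psi(g)\,dx\ \Big|\ g\text{ convex}\Big\},$$

and reports $f=-\psi'(g)$. For the exponent $\alpha=1$ we have $f=e^{-g}$, and the solution is the log-concave maximum likelihood estimator of Cule, Samworth, and Stewart (2010). For $\alpha<1$ we have $f=g^{1/s}$, with $g>0$ and $s=\alpha-1$. Functions of these forms are called $s$-concave.

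When $d\ge2$ the integral in $(P)$ depends on an unknown triangulation. Section 4 of their paper therefore passes to

$$(P_V)\qquad \min\Big\{\frac1n\sum_{i=1}^n g(X_i)+\sum_{i=1}^nV_i\,\psi(g(X_i))\ \Big|\ g\text{ convex}\Big\},$$

where $V_i$ is the volume of the Voronoi cell of $X_i$. This program is separable, and its constraints are linear. Their Proposition 4 shows that solutions converge when the quadrature is refined and the data are held fixed. In $(P_V)$, however, the quadrature is never finer than the data. Thus $(P_V)$ defines an estimator of its own, and we may ask whether it is as accurate as the one it replaces.

The benchmark is well understood. For $d\ge2$, no estimator has worst squared Hellinger risk over the log-concave densities of smaller order than

$$r_n=n^{-2/(d+1)}$$

(Kim and Samworth, 2016). Exact maximum likelihood attains $r_n\log n$, as they showed for $d=2,3$ and Kur, Dagan, and Rakhlin (2019) showed for $d\ge4$; see also Han (2021). For a range of $\alpha<1$, Han and Wellner (2016) prove consistency of $(P)$ and, in one dimension, pointwise limit laws. The algorithms of Axelrod et al. (2019) and Chen, Mazumder, and Samworth (2021) approach the exact integral by sampling or by increasingly fine grids. Voronoi weights have been analyzed for a fixed convex set by Heveling and Reitzner (2009), and Voronoi cells in total variation regression by Hu, Green, and Tibshirani (2022). We know of no risk bound for $(P_V)$.

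We give upper and lower bounds that match up to logarithms, and then remove the loss that they reveal. Throughout, $d\ge2$ and $\alpha\le1$ are fixed, negative $\alpha$ included, and the observations are independent with a log-concave density $f_0$. The cells partition $H$, and no further evaluation points are added. All proofs are collected in the Appendix.

## 2. Cells and Weights

Attach to each $x$ in the interior of $H$ a convex body $U(x)$, symmetric about the origin, and let $\|\cdot\|_x$ be the norm with this unit ball. Let $N(x)$ be the observation minimizing $\|X_i-x\|_x$, ties going to the smallest index. Writing $|A|$ for volume, put

$$V_i=|\{x\in H\mid N(x)=X_i\}|.$$

The *Euclidean weights* arise when every $U(x)$ is the unit ball. A second choice appears in Section 4. Both give positive weights almost surely.

Problem $(P_V)$ determines only the values $\hat g(X_i)$. We take $\hat g$ to be their largest convex interpolant, which is polyhedral, and put $\hat f=-\psi'(\hat g)$ on $H$ and $\hat f=0$ elsewhere. Since $\hat f$ need not have Lebesgue integral one, the final estimate and its risk are

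$$\bar f=\hat f\Big/\int\hat f\,dx,\qquad R_n(f_0)=\mathbb E\int\big(\sqrt{\bar f}-\sqrt{f_0}\big)^2dx.$$

Let $\mathbb Q$ be the empirical measure, and let $\nu=\sum_iV_if_0(X_i)\delta_{X_i}$ be the true distribution as the quadrature represents it.

**Proposition 1.** *If all $V_i>0$, the optimal values $\hat g(X_i)$ exist and are unique. If $\phi$ is convex on every simplex in $H$ on which $\hat g$ is affine, then*

$$\sum_iV_i\hat f(X_i)\phi(X_i)\le\int\phi\,d\mathbb Q.\tag{1}$$

*In particular, if $f_0$ is log-concave and positive on $H$, the function $\hat T=\max\{-1,\log(\hat f/f_0)\}$ satisfies*

$$\int\big(\hat T+\tfrac12\hat T^2\big)\,d\nu\le\int\hat T\,d\mathbb Q.\tag{2}$$

The exponent $\alpha$ does not appear in (2), which allows us to treat the whole family at once.

## 3. The Price of Euclidean Cells

Euclidean cells depend on the coordinates, so we assume that these have been well chosen. A density is *isotropic* if it has mean zero and identity covariance. Its Fisher information is $\mathcal I(f)=4\int_{\mathbb R^d}|\nabla\sqrt f|^2dx$, taken to be infinite unless $\sqrt f$ has a square integrable weak gradient. Let $\mathcal F(I)$ be the class of isotropic log-concave densities with $\mathcal I(f)\le I$.

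**Proposition 2.** *There are positive constants $I_0$, depending on $d$, and $c,C,n_0$, depending on $d$ and $\alpha$, with the following property. For Euclidean weights, $n\ge n_0$ and $I_0\le I\le\infty$,*

$$c\,r_n\min\{I,n^{1/d}\}^{\frac{d-1}{d+1}}\ \le\ \sup_{f_0\in\mathcal F(I)}R_n(f_0)\ \le\ (\log n)^C\,r_n\min\{I,n^{1/d}\}^{\frac{d-1}{d+1}}.$$

*In particular, the worst risk over all isotropic log-concave densities lies between $cn^{-1/d}$ and $n^{-1/d}(\log n)^C$.*

In the plane the rate deteriorates from $n^{-2/3}$ to $n^{-1/2}$. In high dimensions the exponent is nearly halved.

The cause is that nearest neighbors tend to lie uphill. Where the density changes appreciably across a single cell, $\nu$ carries too much mass. Inequality (1) does not tolerate such an excess near the boundary of the support, so the fit is pushed below the truth there. Normalizing afterwards does not help, because the damage is local. The next proposition makes this precise.

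**Proposition 3.** *Let $p$ be continuous and nondecreasing, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Suppose that $p$ is continuously differentiable for large arguments, with $p'(y)\to0$ as $y\to\infty$. Let $f_n$ be spherically symmetric log-concave densities on the unit ball. Suppose that, along a sequence of sample sizes, $\delta_n\to0$ and*

$$n\delta_n^d\,f_n(x)-p\big((1-|x|)/\delta_n\big)\to0$$

*uniformly on $\{1-|x|\le A\delta_n\}$ for every $A$. Then, for Euclidean weights, $\liminf n\delta_n^{d-1}R_n(f_n)>0$ along this sequence.*

The quantity $1/(n\delta_n^{d-1})$ is the order of the probability of a boundary layer one cell thick.

## 4. Cells Shaped by the Convex Hull

A remedy should make the cells thin in the directions in which $f_0$ changes quickly. This seems to require a pilot estimate, but the convex hull already contains the information. With high probability $\log f_0$ varies by $O(\log n)$ over $H$, and a concave function of bounded oscillation can be steep only along chords that soon leave its domain. We therefore take

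$$U(x)=(H-x)\cap(x-H).$$

The set $x+U(x)$ is the region introduced by Macbeath (1952), and we call the resulting $V_i$ *Macbeath weights*. If $\lambda_k$ is the affine function giving the distance to the hyperplane of the $k$-th facet of $H$, then

$$\|z-x\|_x=\max_k\Big|\frac{\lambda_k(z)}{\lambda_k(x)}-1\Big|.\tag{3}$$

Nets and Voronoi diagrams in this geometry are familiar in computational geometry; see Abdelkader and Mount (2018) and Gezalyan and Mount (2023).

**Proposition 4.** *With Macbeath weights the estimator is affine equivariant. There are $C$ and $n_0$, depending only on $d$ and $\alpha$, such that for $n\ge n_0$ and every log-concave density $f_0$ on $\mathbb R^d$,*

$$R_n(f_0)\le(\log n)^C\,n^{-2/(d+1)}.$$

The variables and constraints of $(P_V)$ are unchanged, and the weights are computed once, before the optimization. They need not be exact. The bound also holds for any weights $\tilde V_i\ge n^{-3}|H|$ with $\sum_i|\tilde V_i-V_i|\le|H|/n$. Applying (3) to polynomially many uniform points in $H$, and imposing this floor, produces such weights with high probability.

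## 5. Two Examples

The standard Gaussian density has finite Fisher information. By Proposition 2, its risk under Euclidean weights is at most $r_n$ up to logarithms, so it gives no warning of the worst case.

The symmetric beta densities $f_a\propto(1-|x|^2)_+^a$ behave differently. They show that the loss is not confined to densities that change with $n$.

**Proposition 5.** *Let $0<a<1$. For Euclidean weights and large $n$,*

$$c\,n^{-\frac{1+a}{d+a}}\le R_n(f_a)\le(\log n)^C\,n^{-\frac{1+a}{d+a}},$$

*with positive constants depending on $a$, $d$ and $\alpha$.*

Each of these rates is polynomially slower than $r_n$. For the hemisphere $a=1/2$ in the plane, Euclidean weights give $n^{-3/5}$, while Macbeath weights give at most $n^{-2/3}$, both up to logarithms.

## 6. Conclusion

For log-concave densities, a weighted sum over the observations can replace the integral in the Rényi criterion at no more than a logarithmic cost in worst case risk. Euclidean Voronoi volumes achieve this for isotropic densities of bounded Fisher information, and can otherwise lose a power of $n$. Macbeath weights achieve it throughout the class.

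We have not tried to sharpen the logarithms. The fitted functions may be $s$-concave for any $s\le0$, but inequality (2) uses log-concavity of the true density. The heavier tailed densities that motivate $\alpha<1$ are therefore not covered.

## Appendix A. Proofs

We take $n$ large and put $\ell=\log n$. The notation $A\lesssim B$ means $A\le\ell^CB$. Constants depend only on $d$ and $\alpha$, except in the proofs of Propositions 3 and 5. We write $P_0$ for the true distribution and $\|\cdot\|$ for the norm of $L_2(P_0)$.

**Proof of Proposition 1.** The feasible vectors $\gamma=(g(X_i))_i$ form a cone defined by finitely many inequalities $\gamma_i\le\sum_jw_j\gamma_j$. There is one for each representation $X_i=\sum_jw_jX_j$ as a convex combination, with positive weights, of affinely independent observations.

Each function $\gamma_i/n+V_i\psi(\gamma_i)$ is strictly convex and coercive. When $\alpha<0$ we extend it to zero by continuity. Hence there is a unique minimizer $\hat\gamma$. For $\alpha<1$ its coordinates are positive, because $\psi'(0+)=-\infty$ and constants may be added to $g$.

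If an inequality is active at $\hat\gamma$, then $\hat g$ is affine on the corresponding simplex, so $\phi$ satisfies the same inequality. Thus $\hat\gamma+\epsilon(\phi(X_i))_i$ is feasible for small $\epsilon>0$, and differentiation gives (1).

Where $\hat g$ is affine, $\log\hat f$ is convex, being $-\hat g$ or $s^{-1}\log\hat g$ with $s<0$. Since $-\log f_0$ is convex, (1) applies to $\hat T$. The elementary inequality $\hat T(\hat f/f_0-1)\ge\hat T^2/2$ now gives (2). □

### A common upper bound

The following lemmas apply to both kinds of weights. Let $f_0$ be isotropic, log-concave and upper semicontinuous, with maximum $M$. We use the following standard facts (Lovász and Vempala, 2007; Kim and Samworth, 2016): $M\ge c$, $f_0(x)\le Ce^{-c|x|}$, $|\{f_0\ge M/e\}|\ge c$, and every one-dimensional marginal density is at most one.

The convex set $\Omega=\{f_0\ge n^{-3}\}$ lies in a ball of radius $C\ell$, and $\log f_0$ oscillates by at most $4\ell$ on it. Put $\epsilon_n=n^{-d-2}$, and let $\mathcal E$ be the event that

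1. $H\subset\Omega$;
2. every observation is at distance at least $\epsilon_n$ from every hyperplane through $d$ others;
3. every open ellipsoid containing no observation has probability at most $C\ell/n$.

Union bounds for the first two conditions, and the $\epsilon$-net theorem of Haussler and Welzl (1987) for the third, give $\mathbb P(\mathcal E)\ge1-C/n$.

**Lemma 1.** *On $\mathcal E$ the following hold.*

*(a) If $K\subset H$ is convex and has no observation in its interior, then $f_0(y)|K|\lesssim1/n$ for every $y\in K$.*

*(b) For a constant $C_0$, all $V_i\ge n^{-C_0}$ and $\hat f\le n^{C_0}$.*

*Proof.* (a) On $y+(K-y)/\ell$ we have $f_0\ge e^{-4}f_0(y)$. By John's theorem this set contains an ellipsoid of volume $(d\ell)^{-d}|K|$. Apply condition 3.

(b) Condition 2 gives $|H|\ge\epsilon_n^d/d!$. Let $\theta=\epsilon_n^3/\operatorname{diam}H$. It suffices to show that $N(x)=X_i$ for $x\in X_i+\theta(\operatorname{int}H-X_i)$. This is clear for Euclidean weights, since the observations are $\epsilon_n$ apart.

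For Macbeath weights, suppose first that $X_i$ is interior. Then (3) gives $\|X_i-x\|_x\le2\epsilon_n^2$, while for $j\ne i$ we have $\|X_j-x\|_x\ge|X_j-x|/\operatorname{diam}H\ge c\epsilon_n/\ell$. Otherwise $X_i$ is a vertex, and $\|X_i-x\|_x\le1$ because $2x-X_i\in H$. Some facet contains $X_i$ but not $X_j$, so (3) gives $\|X_j-x\|_x\ge\epsilon_n^{-2}-1>1$.

Finally, $\hat f$ is largest at an observation, and (1) with $\phi=1$ gives $V_i\hat f(X_i)\le1$. □

Let $\mathcal T$ consist of the functions $T=\max\{-1,\log(f/f_0)\}$, where $f\le n^{C_0}$ has the polyhedral $s$-concave form of our estimates and vanishes outside $\Omega$. We set $T=-1$ wherever $f=0$. Thus $\hat T\in\mathcal T$ on $\mathcal E$. Write $S_T=T+T^2/2$, and note that

$$|T|\le C\ell,\qquad |S_T|\le C\ell|T|,\qquad S_T\ge-\tfrac12.$$

**Lemma 2.** *If $T\in\mathcal T$ arises from $f$ and $\|T\|^2\le c\ell^{-d}$, then $\int(\sqrt f-\sqrt{f_0})^2\le C\ell^d\|T\|^2$.*

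*Proof.* Put $A_j=\{f\ge e^{-j}M\}$, $B_j=\{f_0\ge e^{-j}M\}$ and $D=\{f>ef_0\}$. Both $D$ and $\{f<f_0/e\}$ have probability at most $\|T\|^2$. Hence $|A_2\cap B_1|\ge c$. Fix a point $o$ in this intersection.

Let $j\ge2$. On a ray from $o$, let $t_1,t_2,t_3$ be the exit distances from $B_{j+1}$, $B_{j+2}$ and $A_j$. If $t_3>t_2$, then $\log f_0$ falls by one between $t_1$ and $t_2$. Concavity and $A_j\subset\Omega$ then give $t_3-t_2\le4\ell(t_2-t_1)$, so that $t_3^d-t_2^d\le C\ell^d(t_2^d-t_1^d)$. Integrating over rays,

$$|A_j\setminus B_{j+2}|\le C\ell^d\,|A_j\cap B_{j+2}\setminus B_{j+1}|.$$

The sets on the right are disjoint subsets of $D$. Therefore

$$\sum_{j\ge2}e^{-j}M\,|A_j\setminus B_{j+2}|\le C\ell^d\|T\|^2.\tag{4}$$

Suppose that $f(y)>e^2M$ for some $y$. By $s$-concavity, $f>eM$ on a homothetic copy of $A_2\cap B_1$, with center $y$ and ratio depending only on $s$. This copy has volume at least $c$. It lies in $(D\cap B_4)\cup(A_2\setminus B_4)$, whose volume is at most $C\ell^d\|T\|^2$. This contradicts the hypothesis, so $f\le e^2M$.

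If $f(x)>e^6f_0(x)$, let $j\ge2$ be minimal with $x\in A_j$. Then $f(x)\le e^{4-j}M$ and $x\notin B_{j+2}$, so (4) bounds the integral of $f$ over such points. Everywhere else, $(\sqrt f-\sqrt{f_0})^2\le CT^2f_0$. □

For a signed measure $\xi$ define the seminorm

$$\|\xi\|_*=\sup_{T\in\mathcal T}\frac{|\int T\,d\xi|+|\int S_T\,d\xi|}{\|T\|\sqrt{r_n}+r_n}.$$

**Lemma 3.** *Let $\mathbb Q_k$ be the empirical measure of $k$ independent observations from $P_0$, where $n/\ell^3\le k\le n$. Then $\|\mathbb Q_k-P_0\|_*\lesssim1$ with probability at least $1-n^{-8}$.*

*Proof.* By Bronshtein (1976), the convex subsets of $\Omega$ have $\epsilon$-bracketing entropy $\mathcal N(\epsilon)\lesssim\epsilon^{-(d-1)/2}$ in volume, and hence in $L_1(P_0)$.

For $d\ge3$ we reduce to convex sets, as in Carpenter et al. (2018). We have

$$T+1=\int1\{f\ge e^t,\ f_0<e^{t+1}\}\,dt,\qquad S_T+\tfrac12=\tfrac12(T+1)^2,$$

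where $t$ ranges over an interval of length $C\ell$. Each integrand, and each product of two of them, is a difference of indicators of convex subsets of $\Omega$. The numerator of the seminorm is therefore at most $C\ell^2Z$, where $Z$ is the supremum of $|\mathbb Q_k(K)-P_0(K)|$ over such sets. Lemma 1 of Kur, Dagan, and Rakhlin (2019) states that

$$\mathbb EZ\le\epsilon+Ck^{-1/2}\int_\epsilon^1\sqrt{\mathcal N(u)/u}\,du\qquad\text{whenever }\mathcal N(\epsilon)\le\epsilon k/3.$$

Taking $\epsilon=\ell^Cr_n$ gives $\mathbb EZ\lesssim r_n$. The bounded differences inequality adds $C\sqrt{\ell/k}\lesssim r_n$.

For $d=2$, consider first the functions $\min\{1,g\}$ with $g:\Omega\to[0,\infty]$ convex. Bracket the convex set $\{g\le1\}$ to within volume $\epsilon^2$, taking the inner set convex. On the inner set apply Theorem 1.5 of Gao and Wellner (2017): convex functions bounded by one on a convex subset of the unit disc have $L_2$ bracketing entropy at most $C\epsilon^{-1}\log^{3/2}(e/\epsilon)$. After rescaling, our functions have $L_2(P_0)$ bracketing entropy

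$$\lesssim\epsilon^{-1}\log^{3/2}(e/\epsilon).\tag{5}$$

Cut the range of $\max\{\log f,-3\ell-1\}$ into unit intervals. Up to a constant, this expresses it as a sum of $O(\ell)$ monotone Lipschitz transforms of functions of the type just considered. At each point of $\Omega$, both $T$ and $S_T$ are monotone $C\ell$-Lipschitz functions of this sum, so (5) holds for them too.

Now restrict to $\|T\|\le u$, where $u\ge n^{-1/3}$. The bracketing integral is $\lesssim\sqrt u$. By van der Vaart and Wellner (1996, Lemma 3.4.2), the expected supremum of the numerator is

$$\lesssim\sqrt{u/k}+1/(uk)\lesssim un^{-1/3}.$$

Talagrand's (1996) inequality adds $\lesssim u/\sqrt k+1/k$, outside an event of probability $n^{-9}$. A union bound over dyadic $u$ completes the proof. □

We turn to the quadrature. For $x\in\operatorname{int}H$ define

$$W(x)=\rho(x)U(x),\qquad\text{where }nf_0(x)|W(x)|=\ell^2.$$

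Let $\Delta(x,z)$ be the least $u\ge0$ such that

$$|\log f_0(z)-\log f_0(x)|\le u\quad\text{and}\quad e^{-u}U(x)\subset U(z)\subset e^uU(x).$$

This is a pseudometric, and $W(z)\subset e^{3\Delta(x,z)}W(x)$. In particular, $W(z)\subset2W(x)$ when $\Delta(x,z)\le1/5$.

Call $x$ *regular* if $x+W(x)\subset\operatorname{int}H$ and $\Delta(x,\cdot)\le1/10$ on that set. Let $G$ be the set of regular points. Put

$$\eta(y)=\min\Big\{1,\sup_{z\in y+4W(y)}\Delta(y,z)\Big\}$$

if $y\in\operatorname{int}H$ and $y+4W(y)\subset\operatorname{int}H$, and put $\eta(y)=1$ otherwise. The triangle inequality shows that

$$\eta(y)\le1/20\quad\Longrightarrow\quad y+2W(y)\subset G.\tag{6}$$

Finally, define

$$\nu_G=\int_Gf_0(N(x))\,\delta_{N(x)}\,1\{N(x)\in x+W(x)\}\,dx,$$

$$v(y)=nf_0(y)\int_G1\{y\in x+W(x)\}\exp\big\{-nP_0\big(x+\|y-x\|_xU(x)\big)\big\}\,dx.$$

**Lemma 4.** *Everywhere, $|v-1|\le C\eta+1/n$.*

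*Proof.* Suppose that $\Delta(y,\cdot)\le u$ on $x+W(x)$ for every $x$ contributing to $v(y)$. The exponent is then within a factor $e^{(2d+1)u}$ of $-nf_0(y)|U(y)|\,\|x-y\|_y^d$. Since

$$\int\exp(-A\|z\|_y^d)\,dz=|U(y)|/A,$$

we obtain $v(y)\le e^{(2d+1)u}$. By regularity $u=1/5$ is always admissible, so $v\le C$. This settles the case $\eta(y)>1/20$.

If $\eta(y)\le1/20$, every contributing $x$ has $x+W(x)\subset y+4W(y)$, so $u=\eta(y)$ is admissible. By (6), every $x\in y+W(y)/2$ contributes. Hence also $v(y)\ge e^{-(2d+1)\eta(y)}(1-e^{-\ell^2/2^d})$. □

**Lemma 5.** *With probability at least $1-C/n$, $\|\nu_G-vP_0\|_*\lesssim1$.*

*Proof.* Replace the sample by a Poisson process of intensity $nf_0$. It has exactly $n$ points with probability at least $c/\sqrt n$, so a failure probability of $Cn^{-2}$ for this process suffices. Condition on $H$. The points in its interior remain Poisson with intensity $nf_0$ (see Baldin and Reiß, 2016), and the Mecke formula gives $\mathbb E\nu_G=vP_0$.

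We first split $\nu_G$ into independent pieces. Choose a maximal family of regular points $x_j$ for which the sets $x_j+W(x_j)/3$ are disjoint. It is finite, as these sets have volume at least $c\ell^2/n$. Assign $x\in G$ to the first $j$ for which $x+W(x)/3$ meets $x_j+W(x_j)/3$. Then $\Delta(x,x_j)\le1/5$ and $x\in x_j+W(x_j)$.

The corresponding part $\nu_j$ of $\nu_G$ has mass at most $b=2\ell^2/n$. It depends only on the points in

$$Q_j=\{z\in\operatorname{int}H\mid z\in x_j+3W(x_j),\ \Delta(z,x_j)\le3/10\}.$$

If $Q_j$ meets $Q_k$, each of $W(x_j)$ and $W(x_k)$ lies in seven times the other. A comparison of volumes shows that each $Q_j$ meets at most $C$ others. The indices thus fall into at most $C$ classes, within each of which the $\nu_j$ are independent. It suffices to treat one class.

We compare its sum with a Poisson process, by a variant of Le Cam's Poissonization device. Complete $\nu_j/b$ to a probability measure by adding a dummy point at which all functions vanish, and let $\pi_j$ be its mean. Independently for each $j$, draw $Y_{j1}$ from this random measure, draw $Y_{j2},Y_{j3},\dots$ from $\pi_j$, and draw $m_j$ from the Poisson law of mean one. Then $\Pi_j=\sum_{i\le m_j}\delta_{Y_{ji}}$ are independent Poisson processes with intensities $\pi_j$. Off the dummy point,

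$$\mathbb E[\Pi_j-\pi_j\mid\nu_j]=(1-e^{-1})(\nu_j-\mathbb E\nu_j)/b.$$

Since $v\le C$, we also have $\sum_j\pi_j\le k_0P_0$ there, with $k_0=C/b$. Adding an independent Poisson process, we obtain a Poisson process $\Pi$ of intensity $k_0P_0$ such that

$$\sum_j(\nu_j-\mathbb E\nu_j)=C'\,\mathbb E[\xi\mid(\nu_j)_j],\qquad\xi=\Pi/k_0-P_0,\tag{7}$$

where $C'$ is a constant.

Given that $\Pi$ has $k$ points,

$$\xi=(k/k_0)(\mathbb Q_k-P_0)+(k/k_0-1)P_0.$$

We have $\|P_0\|_*\le C\ell/\sqrt{r_n}$, and $|k-k_0|\le\ell\sqrt{k_0}$ outside an event of probability $n^{-8}$. By Lemma 3, $\|\xi\|_*\le\ell^C$ with probability at least $1-2n^{-8}$. In all cases $\|\xi\|_*\le C\ell^2(1+k/k_0)/r_n$. The Cauchy–Schwarz inequality therefore gives $\mathbb E(\|\xi\|_*-\ell^C)_+\le n^{-2}$.

This functional of $\xi$ is convex. Jensen's inequality transfers the bound to the conditional expectation in (7), and Markov's inequality finishes the proof. □

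**Lemma 6.** *Put $\Gamma=\int\eta^2\,dP_0$ and $\mu=\int_{H\setminus G}f_0(N(x))\,dx$. With probability at least $1-C/n$,*

$$\|\hat T\|^2\lesssim r_n+\Gamma+\mu.$$

*Proof.* For regular $x$, the set $x+W(x)$ contains an ellipsoid of probability at least $c\ell^2/n$. On $\mathcal E$ it therefore contains an observation. Consequently $\nu-\nu_G$ is a nonnegative measure of mass $\mu$, and (2) gives

$$\int S_{\hat T}\,d\nu_G\le\int\hat T\,d\mathbb Q+\mu/2.$$

Replace $\nu_G$ by $vP_0$ using Lemma 5, and $\mathbb Q$ by $P_0$ using Lemma 3. Then replace $v$ by one, using Lemma 4 and the Cauchy–Schwarz inequality. The terms $\int\hat T\,dP_0$ cancel, leaving

$$\|\hat T\|^2\lesssim\|\hat T\|\big(\sqrt{r_n}+\sqrt\Gamma\big)+r_n+\mu.$$

This implies the claim. □

Suppose now that $r_n+\Gamma+\mu\lesssim a_n$ with probability at least $1-C/n$, where $a_n$ is nonrandom and $r_n\le a_n\le n^{-1/d}$. Lemmas 2 and 6 give $\int(\sqrt{\hat f}-\sqrt{f_0})^2\lesssim a_n$ with probability at least $1-C/n$. Normalization at most doubles the Hellinger distance, and the loss of $\bar f$ never exceeds two. We conclude that

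$$R_n(f_0)\lesssim a_n,\qquad\int\hat f\,dx\to1\text{ in probability, uniformly in }f_0.\tag{8}$$

### The remaining propositions

**Proof of Proposition 2, upper bound.** Here $W(y)$ is a nonrandom ball of radius $\rho(y)$, defined wherever $f_0(y)>0$. Put $\varphi=\log f_0$ and

$$\bar\eta(y)=\min\Big\{1,\sup_{z\in y+6W(y)}|\varphi(z)-\varphi(y)|\Big\},\qquad\bar\Gamma=\int\bar\eta^2\,dP_0.$$

Work on $\mathcal E$. If $\bar\eta(y)<1$, every open ball of radius $\rho(y)$ inside $y+6W(y)$ contains an observation. A separating hyperplane argument then gives $y+4W(y)\subset\operatorname{int}H$. Hence $\eta\le\bar\eta$ and $\Gamma\le\bar\Gamma$.

If $\bar\eta(X_i)\le1/20$, the cell of $X_i$ lies in $X_i+W(X_i)$. Otherwise, being convex, it would contain a point at distance $\rho(X_i)$ from $X_i$, and this point would be the center of an empty ball of that radius. By (6), such a cell lies in $G$.

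For every $i$, Lemma 1(a), applied on both sides of a hyperplane through $X_i$, gives $f_0(X_i)V_i\lesssim1/n$. Bernstein's inequality now shows that, with probability at least $1-C/n$,

$$\Gamma+\mu\lesssim\bar\Gamma+\mathbb Q(\bar\eta>1/20)\lesssim\bar\Gamma+1/n.\tag{9}$$

It remains to bound $\bar\Gamma$. The set $\{f_0\le n^{-2}\}$ has probability $\lesssim n^{-2}$. Cover the rest by $O(\ell)$ shells $\{u/e<f_0\le u\}$, and fix one of them. For $y$ in this shell, $6W(y)$ lies in a fixed cross-polytope whose $2d$ vertices $w$ satisfy $|w|\lesssim(nu)^{-1/d}$. By concavity and symmetry,

$$\bar\eta(y)\le\max_w\min\{1,(\varphi(y)-\varphi(y+w))_+\}.$$

On the shell, $f_0(y)\bar\eta(y)^2$ is thus bounded by a constant multiple of each of

$$\sum_w\big(\sqrt{f_0(y)}-\sqrt{f_0(y+w)}\big)^2,\qquad\sum_w\big|\min\{f_0(y),u\}-\min\{f_0(y+w),u\}\big|.$$

The integral of the first is at most $C|w|^2\mathcal I(f_0)$. For the second, the convex set $\{f_0>t\}$ has diameter at most $C\log(C/t)$, so it differs from its translate by a volume of at most $C|w|\log^{d-1}(C/t)$. Integration over $0<t<u$ gives $\lesssim|w|u$. The shell therefore contributes

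$$\lesssim\min\big\{I(nu)^{-2/d},\ u(nu)^{-1/d}\big\}.$$

The second entry is at most $Cn^{-1/d}$. The geometric mean of the two entries, with weights $(d-1)/(d+1)$ and $2/(d+1)$, equals $r_nI^{(d-1)/(d+1)}$. Summing over shells and using (8) and (9) proves the upper bound. □

**Proof of Proposition 3.** *Step 1: excess mass in the limit.* Consider a Poisson process on $\mathbb R^d$ with intensity $p(z_1)$. Let $\Lambda(y,r)$ be the mass that this intensity gives to a ball of radius $r$ centered at height $z_1=y$. For a point at height $y>0$, the height of the nearest point of the process has density

$$K(y,y')=p(y')\int_{\mathbb R^{d-1}}e^{-\Lambda(y,r)}\,du,\qquad r^2=(y'-y)^2+|u|^2.$$

Put $\phi_\tau(y)=(1-y/\tau)_+$ and $w=\phi_\tau p$. We claim that for large $\tau$,

$$\int_0^\infty\!\!\int_0^\infty w(y')K(y,y')\,dy'\,dy>\int_0^\infty w(y)\,dy.\tag{10}$$

We have $\Lambda(y,r)\ge cp(y)r^d$ for all $r$, and $\Lambda(y,r)\ge cr^d$ for $r\ge1$. Also $p$ grows at most linearly. These bounds justify the rearrangements below.

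For $y<y'$ let $F(y,y')=K(y,y')-K(y',y)$. Both $p$ and $\Lambda(\cdot,r)$ are nondecreasing, so $F\ge0$, with strict inequality when $p(y)<p(y')$. The difference of the two sides of (10) equals $\iint_{y<y'}(w(y')-w(y))F$, which is at least

$$\iint_{y<y'}\phi_\tau(y')\big(p(y')-p(y)\big)F\ -\ \frac1\tau\int_0^\tau L(y)\,dy,\qquad L(y)=p(y)\int_y^\infty(y'-y)F(y,y')\,dy'.$$

The first term is positive and increases with $\tau$. The function $L$ is locally bounded, so it suffices to show that $L(y)\to0$ as $y\to\infty$.

The contribution of $r>y/2$ to $L(y)$ tends to zero by the bounds above. For $r\le y/2$, put $\epsilon(y)=\sup_{z\ge y/2}p'(z)$. The integrand defining $F$ satisfies

$$p(y')e^{-\Lambda(y,r)}-p(y)e^{-\Lambda(y',r)}\le\epsilon(y)\,r\,\big(1+Cp(y)r^d\big)e^{-\Lambda(y,r)}\le C\epsilon(y)\,r\,e^{-cp(y)r^d}.$$

This part of $L(y)$ is at most $C\epsilon(y)p(y)^{-2/d}$, which tends to zero. This proves (10), and we fix such a $\tau$.

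*Step 2: small risk forces a pointwise lower bound.* Write $\delta=\delta_n$ and $t=1/(n\delta^d)$. Suppose that $R_n(f_n)=o(t\delta)$ along a subsequence. Use coordinates $x(z)=-e_1+\delta z$, where $e_1$ is the first unit vector. We claim that for every compact $Z\subset\{z_1>0\}$ and every $0<\epsilon<1$,

$$\mathbb P\big\{\hat f(x(z))\ge(1-\epsilon)\,t\,p(z_1)\text{ for all }z\in Z\big\}\to1.\tag{11}$$

Each $f_n$ is a dilate of an isotropic density, and the estimator is equivariant under dilations. By (8) and the upper bound just proved, it suffices to establish (11) for $\bar f$.

Suppose that the inequality fails for $\bar f$ at $z$. Consider the box centered at $x(z)$ with half-width $\epsilon'\delta$ in the first coordinate and $\epsilon'\sqrt\delta$ in the others. For a small $\epsilon'$ independent of $z$, we have $f_n\ge(1-\epsilon/2)tp(z_1)$ on this box. The convex set $\{\bar f\ge(1-\epsilon)tp(z_1)\}$ misses the center of the box, and hence at least half of its volume. The box therefore contributes at least $ct\delta^{(d+1)/2}$ to the loss.

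All these boxes lie in one nonrandom cone with vertex at the origin and solid angle $O(\delta^{(d-1)/2})$. By rotation invariance, the expected loss within this cone is $o(t\delta^{(d+1)/2})$. Markov's inequality gives (11). In particular, $x(z)\in H$ with probability tending to one.

*Step 3: the contradiction.* The function $\phi(x)=\phi_\tau((1-|x|)/\delta)$ is convex and nonnegative. Taking expectations in (1),

$$\int\mathbb E\big[1_H(x)\,(\phi\hat f)(N(x))\big]\,dx\le\int\phi f_n\,dx.$$

Pass to polar coordinates, and divide by $t\delta$ times the area of the unit sphere. The right side tends to $\int w$. By rotation invariance, the left side becomes

$$\int_0^{1/\delta}t^{-1}\,\mathbb E\big[1_H(x(ye_1))\,(\phi\hat f)(N(x(ye_1)))\big](1-\delta y)^{d-1}\,dy.$$

In the coordinates $z$, the sample converges in total variation on bounded sets to the Poisson process of Step 1. So the nearest observation to $ye_1$ converges in law to a point of $\{z_1>0\}$ whose height has density $K(y,\cdot)$. By (11), the lower limit of the integrand is at least $\int w(y')K(y,y')\,dy'$. Fatou's lemma now contradicts (10). □

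**Proof of Proposition 2, lower bound.** For $1\le J\le n^{1/d}$, put $\delta=(nJ)^{-1/(d+1)}$ and $t=1/(n\delta^d)=J\delta\le1$. On the unit ball define

$$f_n(x)=c_n\,q(1-|x|)^2,\qquad q(y)=\sqrt t\,\min\{y/\delta,1\}+y.$$

The function $q$ is concave and increasing, so $f_n$ is log-concave. Since $y\le q(y)\le2$, the normalizing constant $c_n$ is bounded above and below. Moreover,

$$\mathcal I(f_n)\le C(t/\delta+1)\le I_0J$$

for a constant $I_0$ depending on $d$. Making $f_n$ isotropic enlarges its scale and so reduces its information. With $J=\min\{I/I_0,n^{1/d}\}$, the isotropic version belongs to $\mathcal F(I)$.

We have $\delta/\sqrt t\le\sqrt\delta\to0$. Any sequence of pairs $(n,J)$ with $n\to\infty$ therefore has a subsequence to which Proposition 3 applies, with $p(y)$ a positive multiple of $\min\{y_+,1\}^2$. Hence $R_n(f_n)/(t\delta)$ is bounded away from zero for large $n$, uniformly in $J$. Finally, $t\delta=r_nJ^{(d-1)/(d+1)}$. □

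**Proof of Proposition 4.** An affine map carries Macbeath cells to Macbeath cells and multiplies all weights by a common factor. The solution $\hat f$ of $(P_V)$ is divided by the same factor. This proves equivariance, so we may take $f_0$ isotropic and work on $\mathcal E$.

Let $z\in x+uU(x)$ with $u\le1/2$. By (3), $(1-u)U(x)\subset U(z)\subset(1+u)U(x)$. Concavity along the segment with endpoints $x\pm(z-x)/u$, which lies in $H$, gives $|\log f_0(z)-\log f_0(x)|\le4\ell u$. Thus $\Delta(x,z)\le4\ell u$, and $\eta\le\min\{1,16\ell\rho\}$. Since $f_0\le C$ and $d\ge2$, it follows that on $\operatorname{int}H$,

$$f_0(x)\eta(x)^2\lesssim m(x):=\min\{1,(n|U(x)|)^{-2/d}\}.$$

If $x$ is not regular, then $\rho(x)>1/(40\ell)$, so $f_0(x)\lesssim1/(n|U(x)|)$. We claim the same bound for $f_0(N(x))$. Put $u=\|N(x)-x\|_x$. If $u\le1/\ell$, then $f_0(N(x))\le e^4f_0(x)$. Otherwise apply Lemma 1(a) to $(x+uU(x))\cap H$, which contains $N(x)$ and has volume at least $\ell^{-d}|U(x)|$. In either case $f_0(N(x))\lesssim m(x)$. Consequently

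$$\Gamma+\mu\lesssim P_0(H^c)+\int_Hm\,dx.$$

Bárány and Larman (1988) show that, for every convex body $H$,

$$\big|\{x\in H\mid|U(x)|\le\epsilon|H|\}\big|\le C\epsilon^{2/(d+1)}|H|.\tag{12}$$

As $|H|\lesssim1$, a dyadic decomposition in $n|U(x)|$ gives

$$\int_Hm\,dx\lesssim\sum_{j\ge0}2^{-2j/d}\,(2^j/n)^{2/(d+1)}\le Cr_n.$$

To bound $P_0(H^c)$, let $x\in\Omega\setminus H$ and put $U_\Omega(x)=(\Omega-x)\cap(x-\Omega)$. A hyperplane through $x$ cuts off half of $x+U_\Omega(x)$ containing no observation. The proof of Lemma 1(a) applies to any such convex subset of $\Omega$, and gives $f_0(x)\lesssim\min\{1,1/(n|U_\Omega(x)|)\}$. The same dyadic sum, with (12) applied to $\Omega$, yields $P_0(\Omega\setminus H)\lesssim r_n$. Since $P_0(\Omega^c)\lesssim n^{-3}$, the proposition follows from (8).

For the approximate weights of Section 4, Lemma 1(b) holds because of the floor. The left side of (2) changes by at most $C\ell^2|H|/n\lesssim1/n$, so the conclusion is unaffected. □

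**Proof of Proposition 5.** Put $\delta=n^{-1/(d+a)}$. Proposition 3 applies with $p(y)$ a multiple of $y_+^a$, and gives a lower bound of order $1/(n\delta^{d-1})=\delta^{1+a}$.

For the upper bound, dilation to isotropic position changes only constants. At distance $z$ from the boundary, $f_a$ is of order $z^a$ and $|\nabla\log f_a|\le C/z$. Also $\rho/z\lesssim(\delta/z)^{1+a/d}$. Hence $\bar\eta\lesssim\min\{1,\delta/z\}$, and because $a<1$,

$$\bar\Gamma\lesssim\int_0^1z^a\min\{1,\delta/z\}^2\,dz\le C\delta^{1+a}.$$

Since $r_n\le\delta^{1+a}\le n^{-1/d}$, the result follows from (8) and (9). □
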